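\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\hV}{\widehat V}
\newcommand{\RR}{\mathcal R}

\title{On De Finetti's control under general observation clocks: exact comparison with Poisson observations in L\'evy and Markov additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study De Finetti's dividend problem with compulsory capital injection when dividends can be paid only at the dates of a clock independent of the surplus. Poisson clocks are the usual substitute for a real dividend calendar, and we compare the two at every fixed frequency. For any L\'evy surplus with finite mean, a stationary renewal clock with NBUE gaps, such as equally spaced dates with a uniform phase, is worth at least as much as the Poisson clock of the same frequency. Equal spacing is nevertheless not always best: an Erlang clock beats it in a dual model with a small discount rate and a large injection cost. Under regime switching we obtain a complete criterion. Of two stationary renewal clocks with the same frequency, the first is at least as good as the second in every finite-regime Markov additive model if and only if its renewal measure is dominated by that of the second. Thus Erlang$(2)$ dates are never worse than Poisson dates, whereas Erlang$(k)$ dates with $k\ge3$ and equally spaced dates can be. Finally, in every such model the Poisson clock secures at least half of the gain, over paying no dividends, that any clock of no greater frequency can secure. No stationary ergodic clock guarantees a larger fraction, and equal spacing guarantees no positive fraction.
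\end{abstract}

\section{Introduction}

In De Finetti's dividend problem \cite{DF}, a company decides when and how much of its surplus to distribute in order to maximize the expected present value of the payments. In the bail-out version \cite{APP}, the shareholders must also inject costly capital whenever the surplus would become negative. Boards declare dividends at a few meetings a year, so it is natural to permit payments only at the dates of a clock. Equally spaced dates lead to a fixed point problem which is generally solved numerically \cite{KRS}. Much of the literature therefore uses Poisson dates \cite{ABT}, or Erlang gaps as a step towards a regular calendar \cite{ACT,ACWW,ATW}.

The form of the optimal bail-out strategy is now well understood. Under Poisson observations, a double barrier strategy is optimal for spectrally positive \cite{PY}, spectrally negative \cite{NPYY} and two-sided \cite{MNP} L\'evy processes. Regime-modulated barriers are optimal for spectrally negative Markov additive processes \cite{MMNP} and, as Bo, Wang and Yan \cite{BWY} proved, for spectrally positive ones. Noba \cite{Noba} has since treated general Markov additive processes and arbitrary renewal clocks.

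These works solve the problem for one clock at a time. They leave open what the Poisson solution says about the calendar it replaces. The usual support for the substitution is numerical; see the discussion in \cite{NY}. One expects regular meetings to be better than irregular ones, so that the Poisson value is a conservative estimate. Starting from the model of \cite{BWY}, we determine how far this expectation is correct. Throughout, injection is compulsory, the surplus has integrable increments, and the clock is independent of the surplus.

With one regime, the Poisson value is indeed conservative. For every L\'evy process, the barrier that is optimal under Poisson observations earns at least the Poisson value when it is used with a stationary renewal clock of the same frequency whose gaps are new better than used in expectation (Theorem \ref{thm.levy}). The scale function formulas of \cite{PY,NPYY} are therefore lower bounds for Erlang calendars and for equally spaced calendars with a uniform phase. More regularity is not always better, however. In a classical dual model, equal spacing can lose to an Erlang clock, and even to equal spacing with a longer period (Theorem \ref{thm.dual}).

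With several regimes, the Poisson value need not be conservative. Dominance over all Markov additive models, between stationary renewal clocks of one frequency, is exactly the reverse order of their renewal measures (Theorem \ref{thm.order}). The spectrally positive models of \cite{BWY} suffice to test it. The Poisson clock has another merit in this class: it always secures half of the gain available to any clock of no greater frequency, and no stationary ergodic clock has a better guarantee (Theorem \ref{thm.half}).

Our main tool is an auxiliary minimization problem whose value is the gain from dividends, and in which a renewal clock appears only through its frequency and renewal measure. The L\'evy comparison needs in addition a monotonicity property of the controlled surplus between dates. The converse statements rest on an embedding of finite-state stopping problems into the model of \cite{BWY}.

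Several ingredients have antecedents. The reduction in Lemma \ref{lem.red} and the optimality of barriers in Theorem \ref{thm.aux} are known \cite{Noba}; we include short proofs because we need their by-products. The auxiliary problem is an analogue of the least excessive majorant in optimal stopping, and its constraint is dual to the potential inequality of Rost \cite{Rost}. Comparisons of time averages with averages over arrival dates are classical in queueing \cite{KS,Wolff}. There the state is typically monotone between arrivals. Here it is not, and Lemma \ref{lem.mono} supplies a substitute, in the spirit of Daley's results on monotone chains \cite{Daley}. The constant $1/2$ and the two-stage example for it are modelled on the prophet inequality \cite{KrS,Alaei}. Dekker et al.\ \cite{DLSV} observe that a sinusoidal stopping reward can favor either fixed or Poisson dates, depending on its phase. Our examples with regimes use a similar resonance, but survive averaging over the phase. To our knowledge, the four comparison theorems are new.

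Section \ref{sec.model} formulates the problem and states the results. Section \ref{sec.aux} solves the auxiliary problem. Sections \ref{sec.levy} and \ref{sec.map} treat L\'evy and Markov additive models, respectively.

\section{Problem Formulation under Markov Additive Processes}\label{sec.model}

\subsection{Some preliminaries of Markov additive processes and clocks}

Let $Y$ be a Markov chain on a finite set $\mathcal E$ with transition rates $\lambda_{jl}$. While $Y=j$, the surplus $X$ moves as a L\'evy process $X^j$ with $\E|X^j_1|<\infty$. At a switch from $j$ to $l$ it makes an independent integrable jump $J_{jl}$. A \emph{model} consists of such a process $(X,Y)$, an initial state $(x,i)\in[0,\infty)\times\mathcal E$, discount rates $\delta_j>0$ and a unit injection cost $\phi>1$. As in \cite{BWY}, it is \emph{spectrally positive} if each $X^j$ has no negative jumps and non-monotone paths, and each $J_{jl}\le0$. A \emph{L\'evy model} has one regime, and its discount rate is denoted by $q$.

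Put $\Lambda_t=\int_0^t\delta_{Y_s}\dd s$, $\underline\delta=\min_j\delta_j$ and $X^*_t=\sup_{s\le t}|X_s-X_0|$. Then $\E X_t^*\le C(1+t)$, where $C$ denotes a finite constant that may change from line to line. Let $\widetilde R_t=\sup_{s\le t}(-X_s)^+$, and let $\widetilde U=X+\widetilde R$ be the process reflected at zero. If $X=y+\xi$ with $\xi_0=0$ and $y\ge0$, then
\begin{equation}\label{eq.path}
\widetilde U_t=\xi_t+\max\Big\{y,-\inf_{s\le t}\xi_s\Big\},\qquad
\widetilde R_t=\Big(-\inf_{s\le t}\xi_s-y\Big)^+ .
\end{equation}

Monotonicity, convexity and Lipschitz constants of a function $f(y,j)$ always refer to $y\in[0,\infty)$. Let $\mathcal L$ be the space of Lipschitz functions, and $\mathcal C\subset\mathcal L$ the cone of non-negative, non-decreasing convex ones. For $f\in\mathcal L$ define
\[
P_tf(y,j)=\E_{y,j}\big[e^{-\Lambda_t}f(\widetilde U_t,Y_t)\big],\qquad
Gf=\int_0^\infty P_tf\,\dd t,\qquad M(f)=Gf(x,i).
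\]
By \eqref{eq.path}, the semigroup $(P_t)$ preserves $\mathcal C$, and
\begin{equation}\label{eq.lip}
\Lip(P_tf)\le e^{-\underline\delta t}\Lip(f),\qquad |P_tf(y,j)|\le C(1+y+t)e^{-\underline\delta t}.
\end{equation}

A \emph{clock} $N$ is a sequence of dates $0<T_1<T_2<\cdots$, independent of $(X,Y)$, whose counting process satisfies $\E N_t\le C(1+t)$. It has \emph{frequency} $\gamma$ if $\E N(\dd t)=\gamma\,\dd t$, and frequency at most $\gamma$ if $\E N(\dd t)\le\gamma\,\dd t$. It is \emph{stationary ergodic} if it is the restriction to $(0,\infty)$ of a stationary ergodic point process on $\mathbb R$.

Let $F$ be a law on $(0,\infty)$ with mean $1/\gamma$, and put $F_e(\dd t)=\gamma F((t,\infty))\,\dd t$. The \emph{stationary renewal clock} with gap law $F$ has $T_1\sim F_e$, followed by independent gaps of law $F$. Its \emph{renewal measure} is $r_F=\sum_{n\ge1}F^{*n}$. It has frequency $\gamma$, since $F_e+F_e*r_F=\gamma\,\dd t$. We write $\Poi(\gamma)$ for exponential gaps, where $r_F=\gamma\,\dd t$. We write $\Eq(\Delta)$ for gaps equal to $\Delta$, where $T_1$ is uniform on $(0,\Delta)$. The law $F$ is new better than used in expectation (NBUE) if $F_e\le_{\rm st}F$, and new worse than used in expectation (NWUE) if $F_e\ge_{\rm st}F$. Deterministic and Erlang laws are NBUE.

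Finally, put $K_F=\int P_t\,F(\dd t)$ and $\theta=\int e^{-\underline\delta t}F(\dd t)<1$. The operator
\begin{equation}\label{eq.R}
\RR_F=\sum_{n\ge0}K_F^n=I+\int P_t\,r_F(\dd t)
\end{equation}
maps $\mathcal L$ into itself. All these operators commute, and
\begin{equation}\label{eq.RK}
\RR_FK_F=\RR_F-I,\qquad \RR_FK_{F_e}=\gamma G .
\end{equation}

\subsection{Problem Formulation}

Given a clock $N$, an admissible strategy is a pair $(D,R)$ of non-decreasing c\`adl\`ag processes, adapted to the filtration of $(X,Y,N)$, with $D_{0-}=R_{0-}=0$. The dividends $D$ increase only at the dates $T_n$. We require $U=X-D+R\ge0$ and $\E\int_{[0,\infty)} e^{-\Lambda_t}\dd R_t<\infty$. The value of the clock is
\[
V_N=\sup_{(D,R)}J(D,R),\qquad
J(D,R)=\E_{x,i}\bigg[\int_{[0,\infty)} e^{-\Lambda_t}\dd D_t-\phi\int_{[0,\infty)} e^{-\Lambda_t}\dd R_t\bigg].
\]
For a Poisson clock and a spectrally positive model, this is the problem of \cite{BWY}. We write $V_N^*\ge V_N$ for the value when all dates are announced at time zero. If no dividends are ever paid, the value is
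\[
V_\emptyset(y,j)=-\phi\,\E_{y,j}\int_{[0,\infty)} e^{-\Lambda_t}\dd\widetilde R_t .
\]
The \emph{gain} of the clock is $\hV_N=V_N-V_\emptyset(x,i)\ge0$, and $\hV^*_N$ is defined likewise.

For $\mathbf b\in[0,\infty)^{\mathcal E}$, the \emph{barrier strategy} $\mathbf b$ reflects the surplus at zero and, at each date $T_n$, pays any excess over $b_{Y_{T_n}}$. Let $\mathbf b^\gamma$ be the optimal barrier for $\Poi(\gamma)$ provided by Theorem \ref{thm.aux}.

The first two results concern a single regime. They are proved in Section \ref{sec.levy}.

\begin{thm}\label{thm.levy}
Consider any L\'evy model, and let $N$ be a stationary renewal clock of frequency $\gamma$ with gap law $F$.
\begin{enumerate}
\item[(i)] If $F$ is NBUE, then $V_N\ge V_{\Poi(\gamma)}$. In fact, the barrier $\mathbf b^\gamma$ used at the dates of $N$ earns at least $V_{\Poi(\gamma)}$.
\item[(ii)] If $F$ is NWUE, then $V_N\le V_{\Poi(\gamma)}$.
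\item[(iii)] If $\E[X_1-X_0]\ge0$ and $e^{q\Delta}=1+q/\gamma$, the conclusions of (i) also hold for the deterministic clock $\Delta,2\Delta,\ldots$
\end{enumerate}
\end{thm}

In (iii), the two clocks have the same expected discounted number of dates, namely $\gamma/q$. In (i), the Poisson rate cannot be raised to any $\lambda>\gamma$. Indeed, if $X\equiv x>0$, then $\hV_N\le x\gamma/q<x\lambda/(q+\lambda)=\hV_{\Poi(\lambda)}$ for large $q$.

\begin{thm}\label{thm.dual}
Let $X_t=\Pi_t-t$, where $\Pi$ is a Poisson process of rate one. For every sufficiently small $q>0$ the following hold.
\begin{enumerate}
\item[(i)] There are $\Delta\in(0,1)$ and a stationary renewal clock $N$ with Erlang gaps of mean $\Delta$ such that $V_N>V_{\Eq(\Delta)}$ for all sufficiently large $\phi$.
\item[(ii)] There is $\Delta>1$ such that $V_{\Eq(\Delta)}>V_{\Eq(1)}$ for all sufficiently large $\phi$.
\end{enumerate}
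\end{thm}

The remaining results allow regime switching. They are proved in Section \ref{sec.map}, and hold for any fixed $\phi>1$.

\begin{thm}\label{thm.order}
Let $N_1,N_2$ be stationary renewal clocks of the same frequency, with renewal measures $r_1,r_2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $V_{N_1}\ge V_{N_2}$ in every model.
\item[(b)] $V_{N_1}\ge V_{N_2}$ in every spectrally positive model.
\item[(c)] $r_1(B)\le r_2(B)$ for every Borel set $B\subset(0,\infty)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor.erlang}
Let $N$ be a stationary renewal clock of frequency $\gamma$. If its gaps are Erlang$(2)$, then $V_N\ge V_{\Poi(\gamma)}$ in every model. If they are deterministic, or Erlang$(k)$ with $k\ge3$, then $V_N-V_{\Poi(\gamma)}$ takes both signs among spectrally positive models.
\end{cor}

\begin{thm}\label{thm.half}
Let $\gamma,\lambda,\varepsilon>0$.
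\begin{enumerate}
\item[(i)] In every model and for every clock $N$ of frequency at most $\gamma$,
\[
\hV_{\Poi(\lambda)}\ge\frac{\lambda}{\lambda+\gamma}\,\hV^*_N .
\]
In particular, $\hV_{\Poi(\gamma)}\ge\frac12\hV_N$.
\item[(ii)] Let $N$ have one date in each interval $((n-1)/\gamma,n/\gamma)$, placed uniformly and independently. Then $V_N\ge V_{\Poi(\gamma)}$ in every model.
\item[(iii)] For every stationary ergodic clock $N$ of frequency $\gamma$, there are $\Delta>1/\gamma$ and a spectrally positive model in which $\hV_N<(\frac12+\varepsilon)\hV_{\Eq(\Delta)}$.
\item[(iv)] For every $\Delta>0$, there is a spectrally positive model in which $\hV_{\Eq(\Delta)}<\varepsilon\hV_{\Poi(\lambda)}$.
\end{enumerate}
\end{thm}

The models constructed for the converse and sharpness assertions have regime-dependent discount rates and may have many regimes. We do not claim these assertions for a prescribed number of regimes.

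\section{Auxiliary Minimization Problem with a Renewal Measure}\label{sec.aux}

Call a strategy \emph{reduced} if it injects capital only to reflect the surplus at zero, and its dividend at $T_n$ takes the surplus from its current level $U_n^-$ to some $U_n^+\in[0,U_n^-]$. Between dates, $(U,Y)$ then moves like $(\widetilde U,Y)$. The first lemma allows us to consider only such strategies.

\begin{lem}\label{lem.red}
Reduced strategies are admissible and satisfy $U\le\widetilde U$. Both $V_N$ and $V_N^*$ are suprema over reduced strategies.
\end{lem}

\begin{proof}
For a reduced strategy, \eqref{eq.path} and induction over the dates give $U\le\widetilde U$ and $R_t\le2(N_t+1)X_t^*$. Hence $\E R_t\le C(1+t)^2$. Admissibility follows from
\begin{equation}\label{eq.parts}
\int_{[0,\infty)} e^{-\Lambda_t}\dd R_t=\int_0^\infty\delta_{Y_t}e^{-\Lambda_t}R_t\,\dd t .
\end{equation}
Any admissible strategy has $R_t\ge\sup_{s\le t}(D_s-X_s)^+$. By \eqref{eq.parts}, replacing $R$ by this lower bound does not decrease $J$. If a dividend now exceeds the available surplus, the excess is injected at the same instant. Removing it from both $D$ and $R$ leaves $U$ unchanged and does not decrease $J$, since $\phi>1$. The resulting strategy is reduced.
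\end{proof}

For a reduced strategy and $f\in\mathcal L$, define
\begin{gather*}
\alpha(f)=\E\sum_{n}e^{-\Lambda_{T_n}}f(U_n^-,Y_{T_n}),\qquad
\beta(f)=\E\sum_{n}e^{-\Lambda_{T_n}}f(U_n^+,Y_{T_n}),\\
\nu(f)=\alpha(f)-\beta(f),\qquad
m(f)=\E\int_0^\infty e^{-\Lambda_t}f(U_t,Y_t)\,\dd t .
\end{gather*}
These converge absolutely because $U_t\le x+2X_t^*$. We have $|\nu(f)|\le C\Lip(f)$, and $\nu(f)\ge0$ if $f$ is non-decreasing. Put
\[
\Gamma(y,j)=y-V_\emptyset(y,j),
\]
which belongs to $\mathcal L$ by \eqref{eq.path} and \eqref{eq.parts}. The next lemma expresses the payoff through $\nu$ and records the constraints on $\nu$.

\begin{lem}\label{lem.id}
For any clock and any reduced strategy, even one that knows all dates in advance,
\begin{equation}\label{eq.pay}
J-V_\emptyset(x,i)=\nu(\Gamma),\qquad m(f)=M(f)-\nu(Gf),\qquad f\in\mathcal L .
\end{equation}
If the clock is stationary renewal with gap law $F$ and frequency $\gamma$, and the strategy is adapted to $(X,Y,N)$, then also
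\begin{equation}\label{eq.rost}
\nu(\RR_Ff)=\gamma M(f)-\beta(f).
\end{equation}
\end{lem}

\begin{proof}
Write $\nabla_nf=e^{-\Lambda_{T_n}}\{f(U_n^-,Y_{T_n})-f(U_n^+,Y_{T_n})\}$, and condition on $N$. The process
\[
e^{-\Lambda_s}V_\emptyset(U_s,Y_s)-\phi\int_{[0,s]}e^{-\Lambda_u}\dd R_u
\]
is a martingale between dates, and the $n$th dividend lowers it by $\nabla_nV_\emptyset$. Letting $s\to\infty$ shows that the injection term of $J$ equals $V_\emptyset(x,i)-\nu(V_\emptyset)$. The dividend term is $\nu$ applied to $(y,j)\mapsto y$. This proves the first identity.

The same argument for $s\mapsto e^{-\Lambda_s}P_{t-s}f(U_s,Y_s)$ gives
\begin{equation}\label{eq.duh}
\E\big[e^{-\Lambda_t}f(U_t,Y_t)\mid N\big]=P_tf(x,i)-\sum_{T_n\le t}\E\big[\nabla_n(P_{t-T_n}f)\mid N\big].
\end{equation}
Integrating over $t$ and taking expectations proves the second identity.

For \eqref{eq.rost}, put $t=T_l$ in \eqref{eq.duh}, sum over $l$ and take expectations. The left side gives $\beta(f)$, and the first term on the right gives $\gamma M(f)$. For $l\ge n$, the variable $T_l-T_n$ has law $F^{*(l-n)}$ and is independent of the history up to $T_n$. The double sum therefore gives $\nu(\RR_Ff)$. All interchanges are justified by \eqref{eq.lip}.
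\end{proof}

We now construct the function that will solve the auxiliary problem.

\begin{lem}\label{lem.H}
For each gap law $F$ there are $\mathbf b\in[0,\infty)^{\mathcal E}$ and $H\in\mathcal C$ such that, for every $j$:
\begin{enumerate}
\item[(i)] $H(\cdot,j)$ vanishes on $[0,b_j]$;
\item[(ii)] $(\RR_FH-\Gamma)(\cdot,j)$ is non-decreasing, and is constant on $[b_j,\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal V$ be the set of concave functions $v$ with slopes in $[1,\phi]$ for which $v(y,j)-y$ is bounded. It is complete for the uniform distance. For $v\in\mathcal V$, put $\mathcal Tv=V_\emptyset+K_F(v-V_\emptyset)$. By the Markov property and integration by parts,
\[
\mathcal Tv(y,j)=\int F(\dd t)\,\E_{y,j}\bigg[e^{-\Lambda_t}\big\{v(\widetilde U_t,Y_t)-\phi\widetilde R_t\big\}-\phi\int_0^t\delta_{Y_s}e^{-\Lambda_s}\widetilde R_s\,\dd s\bigg].
\]
Fix the path $(\xi,Y)$ in \eqref{eq.path}. As a function of $y$, the expression in braces has slope $\phi$ up to $-\inf_{s\le t}\xi_s$, and equals $v(y+\xi_t,Y_t)$ beyond that point. It is therefore concave, and so is $-\widetilde R_s$. Hence $\mathcal Tv$ is concave with slopes in $[0,\phi]$. Also $\mathcal Tv(y,j)\le C+\theta y$.

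Consequently the concave function $c_j(y)=\mathcal Tv(y,j)-y$ has a finite maximizer $b_j\ge0$. The formula
\[
\mathcal Bv(y,j)=y+\max_{0\le z\le y}c_j(z)=y+c_j(y\wedge b_j)
\]
defines a $\theta$-contraction of $\mathcal V$ into itself. Let $v$ be its fixed point, and put
\[
H(y,j)=(v-\mathcal Tv)(y,j)=c_j(y\wedge b_j)-c_j(y).
\]
Then $H\in\mathcal C$ and (i) holds. The function $W=v-V_\emptyset$ satisfies $W=H+K_FW$, and $K_F^nW\to0$ by \eqref{eq.lip}. Thus $W=\RR_FH$. Since $(W-\Gamma)(y,j)=c_j(y\wedge b_j)$, (ii) follows.
\end{proof}

Combining the last two lemmas gives the formula on which our comparisons rest.

\begin{thm}\label{thm.aux}
Let $N$ be a stationary renewal clock with gap law $F$ and frequency $\gamma$. In every model,
\begin{equation}\label{eq.min}
\hV_N=\min\big\{\gamma M(f):\ f\in\mathcal L,\ f\ge0,\ \RR_Ff-\Gamma\text{ is non-decreasing}\big\}.
\end{equation}
With $(\mathbf b,H)$ as in Lemma \ref{lem.H}, the minimum is attained at $H$, and the barrier strategy $\mathbf b$ is optimal.
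\end{thm}

\begin{proof}
For every reduced strategy and every $f$ allowed in \eqref{eq.min}, Lemma \ref{lem.id} gives
\[
J-V_\emptyset(x,i)=\nu(\Gamma)\le\nu(\RR_Ff)=\gamma M(f)-\beta(f)\le\gamma M(f).
\]
For $f=H$ and the barrier strategy $\mathbf b$, the first inequality is an equality by Lemma \ref{lem.H}(ii), and the second by Lemma \ref{lem.H}(i).
\end{proof}

Let $(\mathbf b^\lambda,H^\lambda)$ be the pair associated with $\Poi(\lambda)$. It can be used to measure any other clock against the Poisson clock.

\begin{lem}\label{lem.bench}
For any clock and any reduced strategy, even one that knows all dates in advance,
\[
J-V_{\Poi(\lambda)}\le\alpha(H^\lambda)-\lambda\,m(H^\lambda).
\]
Equality holds for the barrier strategy $\mathbf b^\lambda$.
\end{lem}

\begin{proof}
Write $H=H^\lambda$. For exponential gaps, $\RR_F=I+\lambda G$. By Lemma \ref{lem.H}(ii) and \eqref{eq.pay},
\[
\nu(\Gamma)\le\nu(H)+\lambda\nu(GH)=\alpha(H)-\beta(H)+\lambda M(H)-\lambda m(H).
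\]
Now use $\beta(H)\ge0$ and $\lambda M(H)=\hV_{\Poi(\lambda)}$. For the barrier $\mathbf b^\lambda$, the displayed inequality is an equality and $\beta(H)=0$.
\end{proof}

\section{Comparison of Clocks under L\'evy Processes}\label{sec.levy}

In this section there is one regime, which we omit from the notation. Lemma \ref{lem.bench} asks us to compare the surplus just before a date with its time average. The next lemma provides the monotonicity needed for this. It requires no condition on the drift or on the direction of the jumps.

\begin{lem}\label{lem.mono}
In a L\'evy model, use any barrier $b\ge0$ with a stationary renewal clock of gap law $F$. Put $\rho(f)=\nu(\RR_Ff)$. Then $t\mapsto\rho(P_tf)$ is non-increasing for every $f\in\mathcal C$.
\end{lem}

\begin{proof}
Since $P_t\mathcal C\subset\mathcal C$, it suffices to fix $s>0$ and show that $\rho(f-P_sf)\ge0$ for all $f\in\mathcal C$. Let $f_1$ equal $f$ on $[0,b]$ and continue linearly with slope $f'_+(b)$. Put $f_2=f-f_1$. Both functions belong to $\mathcal C$.

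Since $f_2$ vanishes on $[0,b]$ and $U_n^+\le b$, we have $\beta(f_2)=0$. By \eqref{eq.rost},
\[
\rho(f_2-P_sf_2)=\gamma\int_0^sP_tf_2(x)\,\dd t+\beta(P_sf_2)\ge0 .
\]
Next, $\Lip(P_sf_1)\le\Lip(f_1)=f'_+(b)$, so $f_1-P_sf_1$ is non-decreasing on $[b,\infty)$. Every dividend lowers the surplus within this half-line. Hence $\nu(f_1-P_sf_1)\ge0$. As $\rho(\cdot)=\nu(\cdot)+\rho(K_F\,\cdot)$, we obtain
\[
\rho(f-P_sf)\ge\rho(\widetilde f-P_s\widetilde f),\qquad
\widetilde f=K_Ff_1\in\mathcal C,\qquad \Lip(\widetilde f)\le\theta\Lip(f).
\]
We have $|\rho(\cdot)|\le C\Lip(\cdot)$. Iterating $n$ times therefore gives $\rho(f-P_sf)\ge-C\theta^n\Lip(f)$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.levy}]
Let $H=H^\gamma$, and use any barrier with the clock $N$. By \eqref{eq.RK} and Lemma \ref{lem.id},
\[
\alpha(H)=\gamma M(H)-\rho(K_FH),\qquad \gamma m(H)=\gamma M(H)-\rho(K_{F_e}H).
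\]
Thus
\[
\alpha(H)-\gamma m(H)=\int\rho(P_tH)\,F_e(\dd t)-\int\rho(P_tH)\,F(\dd t).
\]
By Lemma \ref{lem.mono}, this is non-negative if $F$ is NBUE and non-positive if $F$ is NWUE. For (i), take the barrier $\mathbf b^\gamma$ and use the equality in Lemma \ref{lem.bench}. For (ii), take the barrier that is optimal for $N$ and use the inequality in that lemma.

In (iii), $\widetilde U$ is a submartingale, and hence so is $H(\widetilde U)$. Thus $P_tH\le e^{q(\Delta-t)}P_\Delta H$ for $t\le\Delta$. By the choice of $\Delta$, this gives $\gamma\int_0^\Delta P_tH\,\dd t\le P_\Delta H$. Consequently
\[
\alpha(H)-\gamma m(H)=\sum_{n\ge0}e^{-qn\Delta}\,\E\bigg[\Big(P_\Delta H-\gamma\int_0^\Delta P_tH\,\dd t\Big)(U_{n\Delta})\bigg]\ge0,
\]
and Lemma \ref{lem.bench} applies again.
\end{proof}

For the rest of this section, $X_t=\Pi_t-t$. Its Laplace exponent is $\psi(z)=\log\E e^{-zX_1}=e^{-z}-1+z$. Let $\Phi,\omega>0$ satisfy $\psi(\Phi)=\psi(-\omega)=q$, and define
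\[
\chi(z)=\begin{cases}e^{\omega z},&z\le0,\\ 1+\frac\omega\Phi(1-e^{-\Phi z}),&z>0,\end{cases}
\qquad \ell(t)=e^{-qt}\E\chi(X_t).
\]
For a gap law $F$, put
\[
L(F)=\log\int t\,F(\dd t)+\sum_{n\ge1}\frac1n\int\ell(t)\,F^{*n}(\dd t).
\]
The following lemma shows that $L$ ranks clocks when capital is expensive.

\begin{lem}\label{lem.limit}
There is $c_q>0$, depending only on $q$, such that the stationary renewal clock $N$ with gap law $F$ satisfies
\[
\lim_{\phi\to\infty}\phi^{\omega/\Phi}\,\hV_N=c_qe^{-L(F)}.
\]
\end{lem}

\begin{proof}
Since $x=0$, the variable $\widetilde U_t$ has the law of $\sup_{s\le t}X_s$. With $\tau_y=\inf\{t:X_t>y\}$, Theorem \ref{thm.aux} gives
\begin{equation}\label{eq.tail}
\hV_N=\frac\gamma q\int_0^\infty H'_+(y)\,\E[e^{-q\tau_y}]\,\dd y .
\end{equation}
Change measure by the martingale $e^{\omega X_t-qt}$. Then $e^{\omega y}\E e^{-q\tau_y}$ is the new expectation of $e^{-\omega(X_{\tau_y}-y)}$. Under the new measure, $X$ drifts to $+\infty$ and has bounded, non-lattice ladder heights. Thus $e^{\omega y}\E e^{-q\tau_y}$ is at most one and, by the renewal theorem, converges to some $c>0$.

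Here $V_\emptyset(y)=-\phi e^{-\Phi y}/\Phi$. Put $a=\Phi^{-1}\log\phi$ and $p(y)=(1-e^{-\Phi y})^+$. In the proof of Lemma \ref{lem.H}, we have $v'_+=\max\{1,(\mathcal Tv)'_+\}$, and so $W'_+=\max\{\Gamma',(K_FW)'_+\}\ge0$. Set $w_a(y)=W'_+(a+y)$ for $y\ge-a$, and $w_a(y)=0$ otherwise. Differentiating \eqref{eq.path} gives
\[
w_a=\max\{p,K^aw_a\},\qquad
K^aw(y)=\int F(\dd t)\,e^{-qt}\,\E\Big[w(y+X_t);\ y+\inf_{s\le t}X_s\ge-a\Big].
\]
For each $a\le\infty$ this equation has a unique bounded solution, obtained by increasing iteration from zero. Hence $w_a\uparrow w_\infty\le1$ as $a\to\infty$. For $y\ge-a$, the function $H'_+(a+y)=(w_a-K^aw_a)(y)$ takes values in $[0,1]$ and vanishes when $y\le0$. It converges to $\eta=w_\infty-K^\infty w_\infty$. Dominated convergence in \eqref{eq.tail} yields
\begin{equation}\label{eq.eta}
\lim_{\phi\to\infty}\phi^{\omega/\Phi}\hV_N=\frac{c\gamma}q\int_{\mathbb R} e^{-\omega y}\eta(y)\,\dd y .
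\end{equation}

Consider the killed random walk from zero with step law $\mu(\dd z)=\int F(\dd t)e^{-qt}\PP(X_t\in\dd z)$, which has mass $\theta$. Let $\overline S$ and $\underline S$ be independent copies of its maximum and minimum. The Wiener--Hopf factorization \cite[Chapter XVIII]{Feller} states that $\overline S+\underline S$ has law $(1-\theta)\sum_{n\ge0}\mu^{*n}$. It also states that $\overline S$ and $\underline S$ are compound Poisson variables, whose L\'evy measures are the restrictions of $\pi=\sum_{n\ge1}\mu^{*n}/n$ to $(0,\infty)$ and $(-\infty,0)$.

Define $y_0\ge0$ by $e^{-\Phi y_0}=\E e^{-\Phi\overline S}$. As in \cite{DLT}, $w_\infty(y)=\E p(y-y_0+\overline S)$. Indeed, the right side dominates $p$, with equality for $y\ge y_0$. Conditioning on the first step shows that it dominates its image under $K^\infty$, with equality for $y\le y_0$. It therefore solves the equation for $w_\infty$.

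On the other hand, $w_\infty(y)=\sum_{n\ge0}(K^\infty)^n\eta(y)=(1-\theta)^{-1}\E\eta(y+\overline S+\underline S)$. A compound Poisson law has a convolution inverse among finite signed measures, so we may cancel $\overline S$ to get
\[
\E\eta(y+\underline S)=(1-\theta)p(y-y_0).
\]
Multiply by $e^{-\omega y}$ and integrate. Since $\log(1-\theta)=-\pi(\mathbb R)$, we find
\[
\int_{\mathbb R} e^{-\omega y}\eta(y)\,\dd y
=\frac{\Phi}{\omega(\omega+\Phi)}\,\frac{(1-\theta)\big(\E e^{-\Phi\overline S}\big)^{\omega/\Phi}}{\E e^{\omega\underline S}}
=\frac{\Phi}{\omega(\omega+\Phi)}\exp\Big(-\int\chi\,\dd\pi\Big).
\]
As $\gamma\exp(-\int\chi\,\dd\pi)=e^{-L(F)}$, the assertion follows from \eqref{eq.eta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.dual}]
By Lemma \ref{lem.limit}, it suffices to compare values of $L$. For gaps equal to $\Delta$, this value is
\[
L_0(\Delta)=\log\Delta+\sum_{n\ge1}\frac{\ell(n\Delta)}n .
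\]
The function $\chi$ is bounded and has a bounded Lipschitz derivative. Hence
\[
\ell'(t)=e^{-qt}\E\zeta(X_t),\qquad \zeta(z)=\chi(z+1)-(1+q)\chi(z)-\chi'(z).
\]
Put $\kappa=q(1+\omega/\Phi)$. The equations for $\Phi$ and $\omega$ show that $\zeta=0$ on $(-\infty,-1]$ and $\zeta=-\kappa$ on $[0,\infty)$. Moreover, $\zeta$ is Lipschitz and is smooth on $(-1,0)$. Thus $\ell'$ is absolutely continuous and, for non-integer $t$,
\[
\ell''(t)=e^{-qt}\E\big[\zeta(X_t+1)-(1+q)\zeta(X_t)-\zeta'(X_t)\big],\qquad |\ell''(t)|\le Ce^{-qt}.
\]

(i) As $t$ increases to an integer $n$, the values of $X_t$ approach integers from above. Therefore
\[
\sum_{n\ge1}\ell''(n-)=\kappa\sum_{n\ge1}e^{-qn}\big\{q\PP(\Pi_n\ge n)-\PP(\Pi_n=n-1)\big\}.
\]
We have $q\sum_{n\ge1} e^{-qn}\le1$, while $\sum_n\PP(\Pi_n=n-1)=\infty$ by Stirling's formula. The displayed sum is thus negative for small $q$. By dominated convergence, we can choose an irrational $\Delta<1$ with $\sum_n\ell''(n\Delta)<0$.

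Let $F_k$ be the Erlang$(k)$ law with mean $\Delta$, and let $\sigma_n\sim F_k^{*n}$. Then $\sigma_n$ has mean $n\Delta$, variance $n\Delta^2/k$ and fourth central moment at most $9(n\Delta^2/k)^2$. Also $\E e^{-2q\sigma_n}\le(1+2q\Delta)^{-n}$. Taylor's formula gives, for each $n$,
\[
\frac kn\big\{\E\ell(\sigma_n)-\ell(n\Delta)\big\}\longrightarrow\frac{\Delta^2}2\ell''(n\Delta),\qquad k\to\infty .
\]
We also have $|\ell(s)-\ell(t)-\ell'(t)(s-t)|\le C(s-t)^2(e^{-qs}+e^{-qt})$. By the Cauchy--Schwarz inequality, the left side of the last display is at most $C\{(1+2q\Delta)^{-n/2}+e^{-qn\Delta}\}$ in absolute value, uniformly in $k$. Hence
\[
k\{L(F_k)-L_0(\Delta)\}\longrightarrow\frac{\Delta^2}2\sum_{n\ge1}\ell''(n\Delta)<0,
\]
and $L(F_k)<L_0(\Delta)$ for large $k$.

(ii) Termwise differentiation gives
\[
L_0'(1)=1-\kappa\sum_{n\ge1}e^{-qn}\PP(\Pi_n\ge n).
\]
Ramanujan's inequality, proved by Szeg\H{o} and Watson (see \cite{FGKP}), states that $\PP(\Pi_n\ge n)\ge\frac12+\frac13\PP(\Pi_n=n)$. Put $s=\sqrt{2q}$. Since $\PP(\Pi_n=n)\sim(2\pi n)^{-1/2}$, the last sum is at least $s^{-2}\{1+s/3+o(s)\}$ as $q\downarrow0$. Further, $\Phi=s+s^2/6+O(s^3)$ and $\omega=s-s^2/6+O(s^3)$, so $\kappa=s^2\{1-s/6+O(s^2)\}$. It follows that $L_0'(1)\le-s/6+o(s)$. For small $q$, we conclude that $L_0(\Delta)<L_0(1)$ when $\Delta$ is slightly larger than one.
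\end{proof}

\section{Comparison of Clocks under Regime Switching}\label{sec.map}

We first show that spectrally positive models reproduce finite-state stopping problems. Let $Z$ be a Markov chain on a finite set $\mathcal S$, started at $j_0$ and independent of the clock. Assume that it is killed in finite time from every state. Its generator $Q$ is then invertible, and $(-Q)^{-1}$ has non-negative entries. For $h:\mathcal S\to\mathbb R$, extended by zero after killing, put
\[
\Theta_N(Z,h)=\sup\E\sum_nd_nh(Z_{T_n}).
\]
The supremum is over weights $d_n\ge0$ with $\sum_nd_n\le1$, where $d_n$ depends only on the history of $(Z,N)$ up to $T_n$.

\begin{lem}\label{lem.embed}
Given $(Z,h)$ and $\phi>1$, there are $c>0$ and spectrally positive models indexed by $\sigma>0$ whose gains satisfy $\hV_N^\sigma\to c\,\Theta_N(Z,h)$ as $\sigma\downarrow0$, for every clock $N$.
\end{lem}

\begin{proof}
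Choose strictly positive vectors $A,B$ with $A-(\phi-1)B=-Qh$, and put $u=(-Q)^{-1}(A+B)>0$. Take $\mathcal E=\mathcal S\cup\{\dagger\}$ and, for distinct $j,l\in\mathcal S$,
\[
\lambda_{jl}=\frac{Q_{jl}u_l}{u_j},\qquad \lambda_{j\dagger}=\frac{B_j}{u_j},\qquad \delta_j=\frac{A_j}{u_j}.
\]
From $\dagger$ the chain returns to $j_0$ at rate one, and $\delta_\dagger=1$. Start from $(x,i)=(1,j_0)$. For the moment, let $X$ be constant apart from a jump $-1$ at each entrance to $\dagger$. Let $\tau$ be the first such entrance.

The chain $Y$, discounted and killed at $\tau$, has generator $(Q_{jl}u_l/u_j)_{j,l\in\mathcal S}$; the diagonal entries follow from $-Qu=A+B$. Hence, for any bounded functional $\Xi$ of the path on $[0,t]$,
\begin{equation}\label{eq.doob}
\E\big[e^{-\Lambda_t}\Xi(Y);\,t<\tau\big]=u_{j_0}^{-1}\E\big[\Xi(Z)u(Z_t);\,Z_t\in\mathcal S\big].
\end{equation}
The same generator gives $\E_je^{-\Lambda_\tau}=((-Q)^{-1}B)_j/u_j$. For $j\in\mathcal S$, the slope of $\Gamma(\cdot,j)$ on $[0,1]$ is therefore
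\[
1-\phi\,\E_je^{-\Lambda_\tau}=\frac{\big((-Q)^{-1}(A+B-\phi B)\big)_j}{u_j}=\frac{h(j)}{u_j}.
\]
A reduced strategy pays amounts $d_n$ of total at most one before $\tau$, and nothing afterwards. By \eqref{eq.pay} and \eqref{eq.doob}, applied conditionally on $N$, its gain is $u_{j_0}^{-1}\E\sum_nd_nh(Z_{T_n})$. Thus $\hV_N=u_{j_0}^{-1}\Theta_N(Z,h)$.

Now add $\sigma\mathsf B$ to $X$, where $\mathsf B$ is an independent Brownian motion. The new model is spectrally positive. A strategy for either model keeps the surplus of the other non-negative once $\sigma\sup_{s\le t}|\mathsf B_s|$ is added to $R_t$. This costs $O(\sigma)$. In the unperturbed model, observing $\mathsf B$ cannot raise the value, as one sees by conditioning on its path. So $V_N$ and $V_\emptyset$ each change by $O(\sigma)$.
\end{proof}

A long chain of regimes can also keep time. For a bounded Borel function $g$ with bounded support in $[0,\infty)$, put $\Theta_N(g)=\sup\E\sum_nd_ng(T_n)$. The weights are as above, except that $d_n$ depends only on $T_1,\ldots,T_n$.

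\begin{lem}\label{lem.profile}
Let $N_1,N_2$ have frequencies at most $\gamma$, and let $c>0$. If $\Theta_{N_1}(g)<c\,\Theta_{N_2}(g)$ for some such $g$, then $\hV_{N_1}<c\,\hV_{N_2}$ in some spectrally positive model.
\end{lem}

\begin{proof}
For either clock, $|\Theta_N(g)-\Theta_N(\widetilde g)|\le\gamma\|g-\widetilde g\|_{L^1}$. We may thus assume that $g$ is continuous and vanishes on $[T,\infty)$. Let $Z$ be a Poisson process of rate $k$, killed on reaching $\lceil kT\rceil$, and put $h(z)=g(z/k)$. By the functional law of large numbers,
\begin{equation}\label{eq.timer}
\E\sup_{t\ge0}|h(Z_t)-g(t)|\longrightarrow0,\qquad k\to\infty .
\end{equation}
Allowing the weights to depend on the independent process $Z$ does not change $\Theta_N(g)$. As the weights sum to at most one, \eqref{eq.timer} gives $\Theta_N(Z,h)\to\Theta_N(g)$. Take $k$ large and apply Lemma \ref{lem.embed}.
\end{proof}

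We can now prove the results on regime switching.

\begin{proof}[Proof of Theorem \ref{thm.order}]
Let $\gamma$ be the common frequency, and let $\RR_1,\RR_2$ be the operators \eqref{eq.R}. Assume (c), and let $H$ be the minimizer in Theorem \ref{thm.aux} for $N_1$. The function
\[
\RR_2H-\Gamma=(\RR_1H-\Gamma)+\int P_tH\,(r_2-r_1)(\dd t)
\]
is non-decreasing, because $H\in\mathcal C$. By \eqref{eq.min}, $\hV_{N_2}\le\gamma M(H)=\hV_{N_1}$. Thus (c) implies (a), which implies (b).

Suppose that (c) fails. By regularity of the measures, there are $T>0$ and a continuous function $p$ with $0\le p\le1$ and compact support in $(0,T)$ such that
\[
c_1>c_2,\qquad\text{where } c_j=\int p(T-t)\,r_j(\dd t).
\]
For $a>0$, put $\iota=\mathbf 1_{[T,T+a]}$ and
\[
g_j(s)=\iota(s)+\int\iota(s+t)\,r_j(\dd t),\qquad s\ge0,\quad j=1,2 .
\]
These functions are bounded and vanish beyond $T+a$. For the clock $N_j$,
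\begin{equation}\label{eq.count}
g_j(T_n)=\E\Big[\sum_{l\ge n}\iota(T_l)\ \Big|\ T_1,\ldots,T_n\Big].
\end{equation}
In particular, $\Theta_{N_1}(g_1)\le\E N_1([T,T+a])=\gamma a$. We show that $N_2$ obtains more from the same reward $g_1$.

Fix $\varepsilon\in(0,1)$. At the dates $T_n<T$ of $N_2$, use the weights
\[
d_n=\varepsilon p(T_n)\prod_{l<n}\big(1-\varepsilon p(T_l)\big).
\]
Put all remaining weight on the first date in $[T,\infty)$. Whenever $d_n>0$, no earlier date lies in $[T,T+a]$. Since the weights sum to one, \eqref{eq.count} gives $\E\sum_nd_ng_2(T_n)=\gamma a$.

For $T_n<T$ we have
\[
\varepsilon p(T_n)\Big(1-\varepsilon\sum_{l<n}p(T_l)\Big)\le d_n\le\varepsilon p(T_n).
\]
With $C_0=r_2((0,T])$, the renewal property gives
\[
\E\sum_{l<n}p(T_l)\,(pg_1)(T_n)=\gamma\int p(s)\int(pg_1)(s+t)\,r_2(\dd t)\,\dd s\le\gamma C_0\int pg_1\,\dd s .
\]
On $[T,\infty)$ we have $g_1-g_2\ge-r_2((0,a])\,\iota$. Combining these estimates,
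\[
\frac{\Theta_{N_2}(g_1)-\gamma a}{\gamma a}\ge
\frac\varepsilon a\Big\{(1-\varepsilon C_0)\int pg_1\,\dd s-\int pg_2\,\dd s\Big\}-r_2((0,a]).
\]
As $a\downarrow0$, the right side tends to $\varepsilon\{(1-\varepsilon C_0)c_1-c_2\}$, which is positive for small $\varepsilon$. So $\Theta_{N_2}(g_1)>\Theta_{N_1}(g_1)$ for some $a$. By Lemma \ref{lem.profile}, (b) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.erlang}]
The Poisson renewal measure is $\gamma\,\dd t$. For deterministic gaps the renewal measure is purely atomic, so neither measure dominates the other. For Erlang$(k)$ gaps of mean $1/\gamma$, the renewal density is
\[
k\gamma e^{-k\gamma t}\sum_{n\ge1}\frac{(k\gamma t)^{nk-1}}{(nk-1)!}=\gamma\sum_{z^k=1}z\,e^{k\gamma t(z-1)}.
\]
For $k=2$ this is $\gamma(1-e^{-4\gamma t})\le\gamma$. For $k\ge3$, its difference from $\gamma$ is
\[
2\gamma e^{-k\gamma t(1-\cos(2\pi/k))}\Big\{\cos\Big(\frac{2\pi}k+k\gamma t\sin\frac{2\pi}k\Big)+o(1)\Big\},\qquad t\to\infty,
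\]
which takes both signs. Apply Theorem \ref{thm.order} in both directions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.half}]
(i) Let $H=H^\lambda$. Since $U\le\widetilde U$ and the clock is independent of $(X,Y)$, every reduced strategy satisfies
\[
\alpha(H)\le\E\sum_nP_{T_n}H(x,i)\le\gamma M(H)=\frac\gamma\lambda\hV_{\Poi(\lambda)}.
\]
As $m(H)\ge0$, Lemma \ref{lem.bench} gives $\hV_N^*\le(1+\gamma/\lambda)\hV_{\Poi(\lambda)}$.

(ii) Use the barrier $\mathbf b^\gamma$, and let $H=H^\gamma$. Let $U^{(n)}$ be the surplus when dividends are paid only at $T_1,\ldots,T_{n-1}$. Then $U^{(n)}\ge U$, and $(U^{(n)},Y)$ is independent of $T_n$. Hence
\[
\alpha(H)=\gamma\sum_{n\ge1}\int_{(n-1)/\gamma}^{n/\gamma}\E\big[e^{-\Lambda_t}H(U_t^{(n)},Y_t)\big]\dd t\ge\gamma m(H).
\]
The equality in Lemma \ref{lem.bench} proves the claim.

(iii) The shift by $\Delta$ of an ergodic flow fails to be ergodic only if the flow has a non-zero eigenfrequency in $(2\pi/\Delta)\mathbb Z$. There are at most countably many eigenfrequencies. Given a small $\epsilon>0$, we can therefore choose $\Delta$ with $1<\gamma\Delta<1+\epsilon$ such that the shift of $N$ by $\Delta$ is ergodic.

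Choose a continuous function $g_0$ with $0\le g_0\le1$, supported in $[0,(1-\epsilon)\Delta]$, with integral at least $(1-2\epsilon)\Delta$. Choose a continuous $g_1\ge0$, supported in $[(1-\epsilon)\Delta,\Delta]$, with integral $\Delta$. By the ergodic theorem,
\[
A_l=\frac1l\sum_{j=1}^l\sum_ng_1(T_n-j\Delta)\longrightarrow\gamma\Delta\quad\text{in }L^1 .
\]
Fix $l$ with $\E\max\{1,A_l\}<1+2\epsilon$.

Let $\mathsf J$ be an independent uniform variable on $\{1,\ldots,l\}$, and put $g(t)=g_0(t)+g_1(t-\mathsf J\Delta)$. Let $Z$ be a Poisson counter of rate $k$ which adds $\mathsf J$ to its state on reaching $\lceil k\Delta\rceil$, and is killed on reaching $\lceil k(l+1)\Delta\rceil$. At count $z$, let its reward $h$ be $g(z/k)$. This is a finite Markov chain, and its reward does not involve $\mathsf J$ before $\mathsf J$ is revealed. As $k\to\infty$, the time of revelation tends to $\Delta$ in probability. The approximation \eqref{eq.timer} holds for each of the two terms of $g$.

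Take any weights for $N$, and let $d$ be the total weight used before $\mathsf J$ is revealed. This weight earns at most $d$, and $(d,N)$ is independent of $\mathsf J$. After the revelation only $g_1$ contributes. Uniformly in the weights,
\[
\E\sum_nd_nh(Z_{T_n})\le\E[d+(1-d)A_l]+o(1)\le\E\max\{1,A_l\}+o(1).
\]
So $\Theta_N(Z,h)<1+2\epsilon$ for large $k$.

For $\Eq(\Delta)$, put all weight on $T_1$ if $T_1\le(1-\epsilon)\Delta$. Otherwise put it on $T_1+\mathsf J\Delta$, provided $\mathsf J$ has been revealed by then. The expected reward tends to $\E[g_0(T_1)+g_1(T_1)]\ge2-2\epsilon$. Thus $\Theta_{\Eq(\Delta)}(Z,h)>2-3\epsilon$ for large $k$. Choose $\epsilon$ with $(1+2\epsilon)/(2-3\epsilon)<\frac12+\varepsilon$, and apply Lemma \ref{lem.embed}.

(iv) Let $g$ be the indicator of $\bigcup_{j=0}^{l-1}[j\Delta,j\Delta+\Delta/l]$. For any clock, $\Theta_N(g)$ is the probability that some date falls in this set. Hence
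\[
\Theta_{\Eq(\Delta)}(g)=\frac1l,\qquad \Theta_{\Poi(\lambda)}(g)=1-e^{-\lambda\Delta}.
\]
Take $l$ large and apply Lemma \ref{lem.profile}.
\end{proof}

\end{document}
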